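# The least growth of convergence prefactors for differential-inequalities-based bounds and relaxations of oscillating ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Schaber, Scott, and Barton (*J. Glob. Optim.* 73:113–151, 2019) gave conditions under which the convergence prefactors of state bounds and state relaxations stay bounded in time. We ask how slowly these prefactors can grow along a periodic orbit of a smooth autonomous ODE if any smooth, time-independent change of state variables is allowed. Under a mild sensitivity assumption, the prefactor of Harrison's method grows per period by at least a factor $\rho>1$ satisfying $\rho^{n-1}\tanh^2(\frac14\ln\rho)\ge\delta$. Here $n$ is the number of states and $\delta$ is the product of the Floquet multipliers. This inequality is sharp for $n\ge3$. For every periodic orbit in a simply connected planar domain, we find the infimum of $\rho$ over all changes of variables. It is an explicit algebraic function of $\delta$ if $\delta\ne1$, and is $17+12\sqrt2$ or $55+12\sqrt{21}$ if $\delta=1$. In particular, Moore's factor $e^{2\pi}\approx535$ for the harmonic oscillator can be lowered to $55+12\sqrt{21}\approx110$, and no further. Unless the monodromy matrix is the identity, the corresponding planar infimum for relaxation preserving dynamics is the square of the one for state bounds.

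**Keywords** deterministic global optimization · convergence-order analysis · differential inequalities · wrapping effect · periodic orbits

**Mathematics Subject Classification (2020)** 34A40 · 34C25 · 65G40 · 65L05 · 90C26

## 1 Introduction

Deterministic global optimization with ordinary differential equations (ODEs) embedded requires enclosures of the solutions over intervals of parameters. An inexpensive way to obtain them is to integrate an auxiliary ODE. Harrison's method [7] produces interval bounds in this way. Relaxation amplifying dynamics (RAD) [16] and relaxation preserving dynamics (RPD) [15] produce convex and concave relaxations. The effort of branch-and-bound depends both on the order with which these enclosures converge and on the prefactor in the convergence estimate [21].

The orders are known: Harrison's bounds converge with first order [20], and RAD and RPD with second order [14]. Schaber, Scott, and Barton [14] also showed that the prefactors of Harrison's method and RPD remain bounded in time when a certain logarithmic norm is negative. That condition makes the system contractive, so it excludes sustained oscillations of autonomous models. Yet near a hyperbolic attracting cycle, the true sensitivities grow at most linearly. Moreover, the enclosures depend on the variables in which the model is written. This raises the question studied here: *can a change of variables keep the prefactors bounded along an oscillation, and if not, what is their least possible growth?*

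Earlier work treats particular choices of variables. Moore [13] found that boxes enclosing solutions of the harmonic oscillator grow by $e^{2\pi}$ per revolution. Time-dependent coordinates can remove this *wrapping effect* [10, 12]. Abate and Coogan [1] reduce conservatism by constant linear transformations, and Shen and Scott [17] do so with redundant states and constraints. In fixed coordinates, the tightest right-hand side for the bounding system is known [2], its convergence order has been analyzed [8], and optimization-based right-hand sides are available for relaxations [19]. We know of no earlier sharp bound on growth that covers all nonlinear changes of variables.

We show that the growth is governed by one number, the *wrapping factor* $\rho$ of the orbit. We prove a lower bound on $\rho$ in every dimension (Theorem 4.4) and determine its infimum over changes of variables for planar orbits (Theorem 4.7). Table 1.1 gives sample values. The last two rows show that, for a planar center, the answer depends on whether the period increases with amplitude.

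**Table 1.1** Least growth per period of the prefactors, over all changes of variables on a simply connected planar domain, under Assumption 3.1. Here $\delta$ is the nontrivial Floquet multiplier. The types of orbit with $\delta=1$ are given in Definition 4.6.

| Orbit | Harrison's method | RPD |
|---|---|---|
| $\delta=10^{-8}$ | 1.08 | 1.17 |
| $\delta=10^{-4}$ | 1.97 | 3.87 |
| $\delta=10^{-2}$ | 5.39 | 29.1 |
| $\delta=1$, soft | 33.97 | 1154 |
| $\delta=1$, hard | 109.99 | 12098 |

Several ingredients are established. Componentwise error estimates using the Metzler majorant of the Jacobian are standard (see [9], and [22] for a recent discrete-time counterpart). The qualitative fact $\rho>1$ is a relative of the theorem that cooperative systems have no attracting cycles [5, 6]. Our normalization of the variational equation yields a signed consensus system of the type studied in [4], and one planar argument uses Hill's discriminant [11]. The contributions here are the sharp inequalities, the optimal changes of variables, and their consequences for relaxations.

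Sections 2 and 3 give definitions and state the problem. Section 4 treats state bounds and Section 5 treats state relaxations. Section 6 gives an example and discusses the scope of the results, and Section 7 concludes. Two constructions are deferred to Appendix A.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are componentwise. We write $\mathbf1$ for the vector of ones, $c_\pm\equiv\max\{\pm c,0\}$, and $w(X)$ for the diameter of an interval $X$ in the $\infty$-norm. *Smooth* means $C^\infty$.

### 2.1 Metzler majorants and the wrapping factor

A matrix is *Metzler* if its off-diagonal entries are nonnegative. The *Metzler majorant* $\lceil\mathbf A\rceil$ has the diagonal of $\mathbf A$ and off-diagonal entries $|a_{ij}|$. Let $\mathbf A:\mathbb R\to\mathbb R^{n\times n}$ be continuous and $T$-periodic. Denote its transition matrix by $\Phi_{\mathbf A}(t,s)$, and let $\Phi_{\mathbf A}(t)\equiv\Phi_{\mathbf A}(t,0)$.

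**Definition 2.1** (Wrapping factor). The *wrapping factor* $\rho(\mathbf A)$ is the spectral radius of $\Phi_{\lceil\mathbf A\rceil}(T)$. Furthermore, let
$$\delta(\mathbf A)\equiv\det\Phi_{\mathbf A}(T)=\exp\int_0^T\operatorname{tr}\mathbf A\,dt .$$

Both numbers are continuous in $\mathbf A$ under uniform convergence. They are unchanged by signed permutations of the variables and by smooth, periodic, positive diagonal scalings.

We say that $j$ *feeds* $i$ if $j=i$ or there is a chain $j=j_0,\dots,j_l=i$ with $a_{j_{h+1}j_h}\not\equiv0$ for each $h$. Let $U_i$ be the set of indices feeding $i$. The variables in $U_i$ form a closed subsystem. We denote its matrix by $\mathbf A_{U_i}$ and put $\rho_i\equiv\rho(\mathbf A_{U_i})$. Block triangularization gives $\max_i\rho_i=\rho(\mathbf A)$. We call $\mathbf A$ *irreducible* if every index feeds every other.

The following facts are standard consequences of the comparison principle and the Perron–Frobenius theorem (see, e.g., [18]).

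**Lemma 2.2.**
1. *For $t\ge s$, $|\Phi_{\mathbf A}(t,s)|\le\Phi_{\lceil\mathbf A\rceil}(t,s)$, and the two transition matrices have the same determinant.*
2. *If $j$ feeds $i$ and $t-s\ge nT$, then entry $(i,j)$ of $\Phi_{\lceil\mathbf A\rceil}(t,s)$ is positive.*
3. *If $\mathbf A$ is irreducible, then $\dot{\boldsymbol\psi}=\lceil\mathbf A\rceil\boldsymbol\psi$ has a positive solution with $\boldsymbol\psi(t+T)=\rho(\mathbf A)\boldsymbol\psi(t)$.*

### 2.2 Inclusion functions and relaxation functions

An *inclusion function* for $\mathbf h$ assigns to each interval $S$ an interval $[\mathbf h^L(S),\mathbf h^U(S)]\supset\mathbf h(S)$.

A *relaxation function* assigns an interval $[\mathbf h^{cv},\mathbf h^{cc}](S^B,S^C)$ to each pair of intersecting intervals, with the following property. If a map $\mathbf s$ from a convex set into $S^B$ has convex and concave relaxations $\mathbf s^{cv}$ and $\mathbf s^{cc}$, then $\mathbf h^{cv}(S^B,[\mathbf s^{cv},\mathbf s^{cc}])$ and $\mathbf h^{cc}(S^B,[\mathbf s^{cv},\mathbf s^{cc}])$ are convex and concave relaxations of $\mathbf h\circ\mathbf s$.

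As in [14, Assumptions 4.1, 5.6, 5.17], all such functions are taken to be inclusion monotonic and locally Lipschitz. Inclusion functions are exact on singletons. Relaxation functions are $(1,2)$-convergent, meaning that on compact sets their values have diameter $O(w(S^C)+w(S^B)^2)$.

**Definition 2.3** (Reference functions). For smooth scalar $h$, the *reference inclusion function* returns the exact range. The *reference relaxation function* is
$$h^{cv}\equiv\min_{S^B\cap S^C}(h-\pi),\qquad h^{cc}\equiv\max_{S^B\cap S^C}(h+\pi),$$
where $S^B=[\mathbf s^L,\mathbf s^U]$ and
$$\pi(\mathbf z)\equiv\tfrac12\max_{S^B}\|\nabla^2h\|_2\,\sum_j(z_j-s_j^L)(s_j^U-z_j).$$
Vector functions are treated componentwise.

This combines the $\alpha$BB relaxations [3] with the optimization-based construction of [19]. It is a relaxation function because $h-\pi$ is convex, $h+\pi$ is concave, and partial minimization over a jointly convex constraint preserves convexity. The other required properties follow directly from the formulas.

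## 3 Problem statement

Let $D\subset\mathbb R^n$ be open, let $\mathbf f$ and $\mathbf x_0$ be smooth, and consider
$$\dot{\mathbf x}(t,\mathbf p)=\mathbf f(\mathbf x(t,\mathbf p),\mathbf p),\qquad \mathbf x(0,\mathbf p)=\mathbf x_0(\mathbf p)\in D,\tag{3.1}$$
for $\mathbf p$ near $\mathbf p^*$. Put $\mathbf x^*\equiv\mathbf x(\cdot,\mathbf p^*)$ and $P_\varepsilon\equiv[\mathbf p^*-\varepsilon\mathbf1,\mathbf p^*+\varepsilon\mathbf1]$.

Let $\boldsymbol\gamma$ be a nonconstant periodic solution of $\dot{\mathbf x}=\mathbf f(\mathbf x,\mathbf p^*)$ with minimal period $T$. Define
$$\mathbf A(t)\equiv\partial_{\mathbf x}\mathbf f(\boldsymbol\gamma(t),\mathbf p^*),\qquad\mathbf v\equiv\dot{\boldsymbol\gamma},\qquad\rho\equiv\rho(\mathbf A),\qquad\delta\equiv\delta(\mathbf A).$$
Then $\dot{\mathbf v}=\mathbf A\mathbf v$, and $\delta$ is the product of the Floquet multipliers. The orbit is *hyperbolic attracting* if $n-1$ multipliers lie in the open unit disc.

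**Assumption 3.1.**
1. $\mathbf x^*(t)-\boldsymbol\gamma(t)\to\mathbf0$ as $t\to\infty$.
2. Every index is fed by some $j$ with $\partial_{\mathbf p}x_j(\cdot,\mathbf p^*)\not\equiv\mathbf0$.
3. For each $t_f$, the auxiliary systems below have solutions on $[0,t_f]$ for all parameter intervals sufficiently close to $\mathbf p^*$.

After a shift of phase, Condition 1 holds throughout the basin of a hyperbolic attracting orbit. Condition 2 holds if $\partial_{\mathbf p}\mathbf x_0(\mathbf p^*)$ has rank $n$. For irreducible $\mathbf A$, it says only that $\partial_{\mathbf p}\mathbf x(\cdot,\mathbf p^*)\not\equiv\mathbf0$. Existence of solutions, as in Condition 3, is also assumed in [14].

**Definition 3.2** (Growth factors). For state bounds $X^B(t,P)$ and state relaxations $X^C(t,P,\mathbf p)$, let
$$\tau_B(t)\equiv\limsup_{\varepsilon\to0^+}\frac{w(X^B(t,P_\varepsilon))}{w(P_\varepsilon)},\qquad\tau_C(t)\equiv\limsup_{\varepsilon\to0^+}\sup_{\mathbf p\in P_\varepsilon}\frac{w(X^C(t,P_\varepsilon,\mathbf p))}{w(P_\varepsilon)^2}.$$
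The *growth factors per period* are
$$g_B\equiv\liminf_{t\to\infty}\tau_B(t)^{T/t},\qquad g_C\equiv\liminf_{t\to\infty}\tau_C(t)^{T/t}.$$

Any first- or second-order prefactor in the sense of [14] that is valid on a neighborhood of $\mathbf p^*$ is at least $\tau_B(t)$ or $\tau_C(t)$, respectively.

**Definition 3.3** (Change of variables). A *change of variables* is a smooth diffeomorphism $\boldsymbol\varphi$ from $D$ onto an open subset of $\mathbb R^n$.

With $\mathbf G(t)\equiv D\boldsymbol\varphi(\boldsymbol\gamma(t))$, the Jacobian $\tilde{\mathbf A}$ along the transformed orbit satisfies
$$\Phi_{\tilde{\mathbf A}}(t)=\mathbf G(t)\Phi_{\mathbf A}(t)\mathbf G(0)^{-1}.\tag{3.2}$$
Thus $\delta$ is invariant, while $\rho$ need not be. Our goal is to minimize $g_B$ and $g_C$ over changes of variables, inclusion functions, and relaxation functions.

## 4 Growth of state bounds

We first relate $g_B$ to $\rho$. We then bound $\rho$ in any dimension and minimize it in the plane.

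### 4.1 Method for generating state bounds

Let $\mathcal B_i^L(X)$ and $\mathcal B_i^U(X)$ be the faces of an interval $X$ on which the $i$th coordinate is least and greatest.

**Definition 4.1** (Harrison's method [7]). The bounds $X^B=[\mathbf x^L,\mathbf x^U]$ solve
$$\dot x_i^L=f_i^L(\mathcal B_i^L(X^B)\times P),\qquad\dot x_i^U=f_i^U(\mathcal B_i^U(X^B)\times P),$$
with $X^B(0,P)=[\mathbf x_0^L(P),\mathbf x_0^U(P)]$.

Put $\mathbf A^*(t)\equiv\partial_{\mathbf x}\mathbf f(\mathbf x^*(t),\mathbf p^*)$ and define $\mathbf r$ by
$$\dot{\mathbf r}=\lceil\mathbf A^*\rceil\mathbf r+|\partial_{\mathbf p}\mathbf f(\mathbf x^*,\mathbf p^*)|\mathbf1,\qquad\mathbf r(0)=|\partial_{\mathbf p}\mathbf x_0(\mathbf p^*)|\mathbf1.$$
All $O(\cdot)$ estimates in $\varepsilon$ below are uniform on bounded time intervals.

**Lemma 4.2.** *For $P=P_\varepsilon$, the vectors $\mathbf d^+\equiv\mathbf x^U-\mathbf x^*$ and $\mathbf d^-\equiv\mathbf x^*-\mathbf x^L$ are $O(\varepsilon)$ and satisfy $\mathbf d^\pm\ge\varepsilon\mathbf r-O(\varepsilon^2)$. With reference inclusion functions, $\mathbf d^\pm=\varepsilon\mathbf r+O(\varepsilon^2)$.*

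*Proof.* For $\varepsilon=0$ the solution is $[\mathbf x^*,\mathbf x^*]$, so Gronwall's inequality gives $\mathbf d^\pm=O(\varepsilon)$. Taylor expansion of $f_i$ on the two faces gives
$$\dot d_i^\pm\ge a^*_{ii}d_i^\pm+\sum_{j\ne i}\left[(a^*_{ij})_+d_j^\pm+(a^*_{ij})_-d_j^\mp\right]+\varepsilon(|\partial_{\mathbf p}\mathbf f|\mathbf1)_i+O(\varepsilon^2).$$
Likewise, $\mathbf d^\pm(0)\ge\varepsilon\mathbf r(0)+O(\varepsilon^2)$. Both are equalities for exact ranges. The linear system on the right is Metzler, and without the error terms it is solved by $\mathbf d^\pm=\varepsilon\mathbf r$. The comparison principle gives the result. $\square$

**Proposition 4.3.** *For every $i$, $r_i(t)>0$ for large $t$ and $\liminf_{t\to\infty}r_i(t)^{T/t}\ge\rho_i$. Also, $\limsup_{t\to\infty}\|\mathbf r(t)\|^{T/t}\le\max\{1,\rho\}$. Consequently $g_B\ge\rho$, and $g_B\le\max\{1,\rho\}$ for reference inclusion functions.*

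*Proof.* For $\eta>0$, let $\mathbf M^+\equiv\lceil\mathbf A\rceil+\eta\mathbf1\mathbf1^{\mathsf T}$. Let $\mathbf M^-$ have diagonal entries $a_{ii}-\eta$ and off-diagonal entries $(|a_{ij}|-\eta)_+$. For small $\eta$, $\mathbf M^-$ has the same feeding relation as $\mathbf A$. For large $t$, $\mathbf M^-\le\lceil\mathbf A^*\rceil\le\mathbf M^+$. Comparison with $\mathbf M^+$ and variation of constants give the upper bound as $\eta\to0$.

By comparison, $\mathbf r\ge|\partial_{\mathbf p}\mathbf x(\cdot,\mathbf p^*)|\mathbf1$, and a positive component of $\mathbf r$ stays positive. For large $s$ and $t\ge s$, we have $\mathbf r(t)\ge\Phi_{\mathbf M^-}(t,s)\mathbf r(s)$. Assumption 3.1(2) and Lemma 2.2(2) therefore give $\mathbf r(t)>\mathbf0$ for large $t$.

It follows that $\|\mathbf r_{U_i}(kT)\|\ge c\,\rho(\mathbf M^-_{U_i})^k$ for some $c>0$ and all large integers $k$. Lemma 2.2(2) also gives $c'>0$ such that $r_i(t)\ge c'\|\mathbf r_{U_i}(kT)\|$ whenever $nT\le t-kT\le(n+1)T$. Let $\eta\to0$. The claims about $g_B$ follow from Lemma 4.2. $\square$

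### 4.2 Results in any dimension

**Theorem 4.4.** *Let $\mathbf A:\mathbb R\to\mathbb R^{n\times n}$ be continuous and $T$-periodic. Suppose that $\dot{\mathbf v}=\mathbf A\mathbf v$ has a nonzero $T$-periodic solution, each component of which has a zero. Then $\rho>1$ and*
$$\delta\le\rho^{\,n-1}\tanh^2\!\left(\tfrac14\ln\rho\right).\tag{4.1}$$

The hypothesis holds for $\mathbf v=\dot{\boldsymbol\gamma}$ in any variables, because $\mathbf v$ has mean zero.

*Proof.* The hypothesis forces $n\ge2$. For $\eta>0$, put $\mathbf M\equiv\lceil\mathbf A\rceil+\eta(\mathbf1\mathbf1^{\mathsf T}-\mathbf I)$ and $L\equiv\ln\rho(\mathbf M)$. We show that $L>0$ and
$$(n-1)L-\ln\delta\ge2\ln\coth(L/4).\tag{4.2}$$
Letting $\eta\to0$ then gives $\rho\ge1$ and (4.1), and $\delta>0$ excludes $\rho=1$. Statements about derivatives below hold almost everywhere.

*Step 1: Normalization.* Take $\boldsymbol\psi$ from Lemma 2.2(3) applied to $\mathbf M$, and define
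$$y_i\equiv\frac{|v_i|}{\psi_i},\qquad q_i\equiv\frac{\dot\psi_i}{\psi_i}-a_{ii}=\sum_{j\ne i}\frac{m_{ij}\psi_j}{\psi_i}.$$
Differentiating $v_i/\psi_i$ and integrating $q_i$ give
$$|\dot y_i+q_iy_i|\le q_i\max_{j\ne i}y_j,\qquad\int_0^T\sum_iq_i\,dt=nL-\ln\delta.\tag{4.3}$$
Hence $Y\equiv\max_iy_i$ is positive and nonincreasing, with $Y(t+T)=e^{-L}Y(t)$. Define the bounded periodic functions
$$\kappa\equiv-\dot Y/Y\ge0,\qquad\beta_i\equiv y_i/Y\in[0,1],\qquad u_i\equiv\dot y_i/Y=\dot\beta_i-\kappa\beta_i.$$
Note that $\int_0^T\kappa\,dt=L$. Let $i_1(t)$ and $i_2(t)$ index the largest and second largest $\beta_i(t)$, with ties broken by index. Then $\dot\beta_{i_1}=0$, and (4.3) gives
$$-q_i(1+\beta_i)\le u_i\le q_i(1-\beta_i),\qquad q_{i_1}\ge\frac{\kappa}{1+\beta_{i_2}}.\tag{4.4}$$

*Step 2: An upper bound on a total cost.* Let $\kappa_i\equiv\kappa$ when $i=i_2$, and $\kappa_i\equiv0$ otherwise. Let $e_i\equiv0$ when $i=i_1$, and otherwise
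$$e_i\equiv q_i+\frac{\dot\beta_i-\kappa_i\beta_i}{1+\beta_i}.$$
By (4.4), $e_i\ge0$ and
$$\sum_ie_i\le\sum_iq_i-\kappa+\frac d{dt}\sum_i\ln(1+\beta_i).$$
Integration over a period yields
$$\sum_i\int_0^Te_i\,dt\le(n-1)L-\ln\delta.\tag{4.5}$$

*Step 3: The cost of rising from zero to the maximum.* Let $K$ be the set of $i$ for which $\beta_i$ attains the value $1$. Each $\beta_i$ has a zero, so $k\equiv|K|\ge2$. For $i\in K$, choose a zero $s_i$ of $\beta_i$, and let $t_i<s_i+T$ be the first later time with $\beta_i=1$. Put
$$d_i\equiv\int_{s_i}^{t_i}\kappa\,dt,\qquad c_i\equiv\int_{s_i}^{t_i}\kappa_i\,dt.$$
On $[s_i,t_i)$ we have $i\ne i_1$, and (4.4) gives $q_i\ge(u_i)_+/(1-\beta_i)+(u_i)_-/(1+\beta_i)$. Since $\dot\beta_i-\kappa_i\beta_i=u_i+(\kappa-\kappa_i)\beta_i$,
$$e_i\ge\frac{(\dot y_i)_+}{Y-y_i}+\frac{(\dot\beta_i-\kappa_i\beta_i)_+}{1+\beta_i}.$$
The first term is at least $-\frac d{dt}\ln(Y(s_i)-y_i)$, because $Y\le Y(s_i)$. With $E(t)\equiv\exp(-\int_{s_i}^t\kappa_i)\le1$, the second is at least
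$$\frac{E\,(\dot\beta_i-\kappa_i\beta_i)}{1+E\beta_i}=\frac d{dt}\ln(1+E\beta_i).$$
Therefore
$$\int_0^Te_i\,dt\ge-\ln(1-e^{-d_i})+\ln(1+e^{-c_i}).\tag{4.6}$$
The left side is finite, so $d_i>0$ and hence $L>0$.

*Step 4: Summation.* We have $\sum_Kc_i\le L$. We also have $\sum_Kd_i\le(k-1)L$, since each time $t$ lies outside the interval $[s_i,t_i)$, modulo $T$, for $i=i_1(t)$. Both functions on the right of (4.6) are convex and decreasing. By (4.5) and Jensen's inequality,
$$(n-1)L-\ln\delta\ge\ln Q_k,\qquad Q_k\equiv\left(\frac{1+e^{-L/k}}{1-e^{-(k-1)L/k}}\right)^k.$$
Since $Q_2=\coth^2(L/4)$, it remains to check that $Q_k\ge Q_2$.

For $k\ge4$, put $x=e^{-L/2}$. Then
$$Q_k\ge\left(\frac{1+x}{1-x^2}\right)^k\ge(1-x)^{-4}\ge\left(\frac{1+x}{1-x}\right)^2=Q_2.$$
For $k=3$, put $x=e^{-L/6}$, so that $Q_3=(1-x^2)^{-3}$ and $Q_2=(1+x^3)^2/(1-x^3)^2$. The claim follows from
$$(1-x^2)^{-1}\ge1+x^2+x^4+x^6\ge(1+x^3)^2,\qquad(1-x^2)^{-2}\ge(1-x^3)^{-2}.$$
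This proves (4.2). $\square$

Let $\underline\rho_n(\delta)>1$ be the unique value of $\rho>1$ giving equality in (4.1). By Proposition 4.3,
$$g_B\ge\rho\ge\underline\rho_n(\delta)>1\tag{4.7}$$
in every choice of variables, and $g_B=\rho$ for reference inclusion functions. For fixed $n$, $\ln\underline\rho_n(\delta)\sim4\sqrt\delta$ as $\delta\to0$. The next result shows that, for $n\ge3$, (4.1) is sharp and the constant $4$ is optimal even among attracting orbits.

**Proposition 4.5.** *Let $n\ge3$, $\rho_0>1$, and $h\equiv\tanh^2(\frac14\ln\rho_0)$.*
1. *There are periodic orbits of smooth vector fields on $\mathbb R^n$ with $(\rho,\delta)$ arbitrarily close to $(\rho_0,\rho_0^{n-1}h)$.*
2. *If $\rho_0h<1$, there are hyperbolic attracting ones with $(\rho,\delta)$ arbitrarily close to $(\rho_0,\rho_0h)$.*

*Proof.* See Appendix A.1. $\square$

### 4.3 Results in the plane

In this subsection, $n=2$ and $D$ is simply connected. After a reflection, $\boldsymbol\gamma$ runs counterclockwise. By the theorem of turning tangents, the argument of $\mathbf v$ gains $2\pi$ per period. Each component of $\mathbf v$ thus has a zero without vanishing identically, so $\mathbf A$ is irreducible in every choice of variables.

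**Definition 4.6** (Soft, hard, and isochronous orbits). Suppose $\delta=1$, and let $\boldsymbol\nu$ point transversally outward at $\boldsymbol\gamma(0)$. Then $\Phi_{\mathbf A}(T)\boldsymbol\nu=\boldsymbol\nu-\sigma\mathbf v(0)$ for some $\sigma\in\mathbb R$. The orbit is *soft* if $\sigma>0$, *hard* if $\sigma<0$, and *isochronous* if $\sigma=0$.

Changes of variables preserve the inside of the orbit, and hence its type. Suppose that $\boldsymbol\gamma$ belongs to a smooth family of periodic orbits, with period $T(a)$ and initial point $\boldsymbol\xi(a)$ moving transversally outward. Differentiating the return condition gives $\Phi_{\mathbf A}(T)\boldsymbol\xi'=\boldsymbol\xi'-T'(a)\mathbf v(0)$. Thus $\sigma$ has the sign of $T'(a)$.

**Theorem 4.7.** *Let $n=2$, let $D$ be simply connected, and put $s\equiv\delta^{1/4}$. The infimum of $\rho$ over all changes of variables is*
$$\rho_*=\begin{cases}\left(\dfrac{1+s+\sqrt{1+6s+s^2}}2\right)^{4}&\text{if }\delta\ne1,\\[2mm]17+12\sqrt2&\text{if }\boldsymbol\gamma\text{ is soft},\\[1mm]55+12\sqrt{21}&\text{if }\boldsymbol\gamma\text{ is hard or isochronous}.\end{cases}$$
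*If $\boldsymbol\gamma$ is not hard, the infimum is attained by a diffeomorphism of $\mathbb R^2$. Under Assumption 3.1, $\rho_*$ is also the infimum of $g_B$ over changes of variables and inclusion functions.*

Let $R\equiv\frac12(1+s+\sqrt{1+6s+s^2})$. This is the root $R>1$ of
$$s=\frac{R(R-1)}{R+1},\tag{4.8}$$
and $R^4=17+12\sqrt2$ when $s=1$. The next two lemmas give the lower bounds.

**Lemma 4.8.** *Every planar periodic orbit has $\rho\ge R^4$.*

*Proof.* Choose $t_0<\dots<t_4=t_0+T$ at which $\mathbf v$ lies alternately on the two axes. Take $\boldsymbol\psi$ from Lemma 2.2(3), and put $\mathbf W\equiv\operatorname{diag}\boldsymbol\psi$ and $\mathbf z\equiv\mathbf W^{-1}\mathbf v$. For $k=0,\dots,3$, define
$$\mathbf Y_k\equiv\mathbf W(t_{k+1})^{-1}\Phi_{\mathbf A}(t_{k+1},t_k)\mathbf W(t_k),\qquad d_k\equiv\det\mathbf Y_k>0,\qquad c_k\equiv\frac{\|\mathbf z(t_{k+1})\|_\infty}{\|\mathbf z(t_k)\|_\infty}.$$
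Then $\prod d_k=\delta/\rho^2$ and $\prod c_k=1/\rho$.

Replacing $\mathbf A$ by $\lceil\mathbf A\rceil$ in $\mathbf Y_k$ gives a stochastic matrix $\begin{pmatrix}\alpha&1-\alpha\\\beta&1-\beta\end{pmatrix}$. By Lemma 2.2(1), it dominates $|\mathbf Y_k|$ and has determinant $d_k$. Exchanging indices if necessary, the first column of $\mathbf Y_k$ is $(0,\pm c_k)$. Hence
$$d_k=\alpha-\beta\le\alpha-c_k,\qquad d_k\le c_k(1-\alpha).$$
Eliminating $\alpha$ gives $d_k\le c_k(1-c_k)/(1+c_k)$, so in particular $c_k<1$. Multiplying over $k$ and using the concavity of $\ln\tanh$,
$$\frac\delta\rho\le\prod_{k=0}^3\tanh\!\left(\tfrac12\ln\tfrac1{c_k}\right)\le\tanh^4\!\left(\tfrac18\ln\rho\right).$$
With $x=\rho^{1/4}>1$, this reads $s\le x(x-1)/(x+1)$. By (4.8), $x\ge R$. $\square$

**Lemma 4.9.** *Let $\mathbf A$ be a continuous, $T$-periodic, $2\times2$ matrix function with $\delta(\mathbf A)=1$. If the argument of every nonzero solution gains at least $2\pi$ on $[0,T]$, then $\rho(\mathbf A)\ge55+12\sqrt{21}$.*

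*Proof.* For $\eta>0$, put $b\equiv|a_{12}|+\eta$ and $c\equiv|a_{21}|+\eta$. Define
$$\mathbf B_\lambda\equiv\begin{pmatrix}a_{11}&-b\\\lambda c&a_{22}\end{pmatrix},\qquad\mathbf C_\lambda\equiv\Phi_{\mathbf B_\lambda}(T),\qquad\Delta(\lambda)\equiv\operatorname{tr}\mathbf C_\lambda,\qquad F\equiv\Delta+2.$$
Note that $\det\mathbf C_\lambda=1$. Conjugation by $\operatorname{diag}(1,-1)$ turns $\mathbf B_{-1}$ into a matrix that tends to $\lceil\mathbf A\rceil$ as $\eta\to0$. It therefore suffices to prove $F(-1)\ge112$. This gives $\rho+\rho^{-1}\ge110$, which is the claim since $\rho\ge1$.

*Step 1: Factorization.* The function $F$ is entire. Scaling the second variable by $|\lambda|^{1/2}$ shows that its order is at most $1/2$. Since $\mathbf B_0$ is triangular, $F(0)\ge4$.

If $F(\lambda)=0$, there is a nonzero complex solution with $\mathbf z(T)=-\mathbf z(0)$. The weight $E\equiv\exp(-\int_0^t\operatorname{tr}\mathbf A)$ is periodic, so integrating $\frac d{dt}(E\bar z_1z_2)$ gives
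$$\lambda\int_0^TEc|z_1|^2dt=\int_0^TEb|z_2|^2dt.$$
Thus all zeros $\mu_k$ of $F$ are real and positive. By Hadamard's factorization theorem,
$$F(\lambda)=F(0)\prod_k(1-\lambda/\mu_k).\tag{4.9}$$

*Step 2: There is $\lambda_*\in(0,1]$ such that $F(\lambda_*)=4$, $F'(\lambda_*)\le0$, and $F$ has a zero in $(0,\lambda_*)$.* For real $\lambda$, the argument of a solution obeys
$$\dot\theta=\lambda c\cos^2\theta+(a_{22}-a_{11})\sin\theta\cos\theta+b\sin^2\theta.$$
Let $\Theta_\lambda$ be its gain on $[0,T]$, as a function of the initial direction. Comparison with the corresponding equation for $\mathbf A$ gives $\min\Theta_1\ge2\pi$, whereas $\min\Theta_0\le0$. Let $\lambda_*$ be the least positive $\lambda$ with $\min\Theta_\lambda=2\pi$. At some smaller positive $\lambda$, we have $\min\Theta_\lambda=\pi$. There $\mathbf C_\lambda$ has a negative eigenvalue, so $F\le0$. This provides the zero.

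Whenever $\Theta_\lambda$ takes the value $2\pi$, $\mathbf C_\lambda$ has a positive eigenvalue and $\Delta(\lambda)\ge2$. The quadratic form $\det(\mathbf z,\mathbf C_\lambda\mathbf z)$ has the sign of $\sin\Theta_\lambda$, and its discriminant is $\Delta^2-4$. If $\Delta(\lambda_*)>2$, the form would change sign at the minimizing direction, so $\Theta_{\lambda_*}$ would take values below $2\pi$. Hence $\Delta(\lambda_*)=2$.

If $\Theta_{\lambda_*}\equiv2\pi$, then $\mathbf C_{\lambda_*}=\mathbf I$, and differentiating $\det\mathbf C_\lambda=1$ gives $\Delta'(\lambda_*)=0$. Otherwise, $\min\Theta_\lambda<2\pi<\max\Theta_\lambda$ for $\lambda$ just below $\lambda_*$. There $\Delta\ge2$, so $\Delta'(\lambda_*)\le0$.

*Step 3: The estimate.* Let $N$ be the number of zeros in $(0,\lambda_*)$, counted with multiplicity. It is even and at least $2$. Put $\alpha_i\equiv\mu_i/(\lambda_*-\mu_i)>0$ for these zeros, and $\beta_k\equiv\lambda_*/(\mu_k-\lambda_*)>0$ for the others. By (4.9),
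$$F(\lambda_*(1-x))=4\prod_{i=1}^N\big((1+\alpha_i)x-1\big)\prod_k(1+\beta_kx).$$
Let $\alpha$ be the geometric mean of the $\alpha_i$, and let $\Pi\equiv\prod_k(1+\beta_k)$. The condition $F'(\lambda_*)\le0$ gives $\sum\beta_k\ge\sum(1+\alpha_i)$. From this and $F(0)\ge4$,
$$\Pi\ge3+2\alpha,\qquad\Pi\ge\alpha^{-N}.$$
Taking $x=2$, and using $\prod(1+2\alpha_i)\ge(1+2\alpha)^N$ and $\prod(1+2\beta_k)\ge2\Pi-1$, we obtain
$$F(-1)\ge F(-\lambda_*)\ge4(1+2\alpha)^N(2\Pi-1).$$
If $\alpha\ge\frac12$, the right side is at least $4\cdot4\cdot7=112$. If $\alpha<\frac12$, then $\Pi\ge\alpha^{-N}>4$, so $2\Pi-1\ge\frac74\alpha^{-N}$. The right side is then at least $7(2+1/\alpha)^N\ge112$. $\square$

The constructions require one more lemma.

**Lemma 4.10.** *Let $\mathbf G$ be a smooth, $T$-periodic, $2\times2$ matrix function with $\det\mathbf G>0$. Suppose that $\mathbf u\equiv\mathbf G\mathbf v$ has mean zero, and that its argument is nondecreasing and gains $2\pi$ per period. Then $\mathbf G(t)=D\boldsymbol\varphi(\boldsymbol\gamma(t))$ for a smooth diffeomorphism $\boldsymbol\varphi$ of $\mathbb R^2$.*

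*Proof.* See Appendix A.2. $\square$

*Proof of Theorem 4.7.* The claim about $g_B$ follows from the others by Proposition 4.3.

*Lower bounds.* Lemma 4.8 covers the first two cases. Suppose $\delta=1$ and $\sigma\le0$. For $\mathbf z=\alpha\boldsymbol\nu+\beta\mathbf v(0)$,
$$\det(\mathbf z,\Phi_{\mathbf A}(T)\mathbf z)=-\sigma\alpha^2\det(\boldsymbol\nu,\mathbf v(0))\ge0.$$
The gain in argument over a period thus has nonnegative sine. It is continuous in $\mathbf z\ne\mathbf0$ and equals $2\pi$ at $\mathbf v(0)$, so it is always at least $2\pi$. Lemma 4.9 applies.

*Construction for $\delta\ne1$ and for soft orbits.* Let
$$\mathbf J\equiv\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\mathbf K\equiv(\ln R)\mathbf I-\ln(R^2/s)\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$
By (4.8), $R^2>s$ and
$$\mathbf J^{-1}e^{\mathbf K}=\begin{pmatrix}0&R\\-s/R&1+s\end{pmatrix}.$$
This matrix has eigenvalues $1$ and $s$, and fixes $(R,1)$. Let $\chi\ge0$ be smooth, supported in $(0,T/4)$, and of integral $1$. Define the smooth $T$-periodic matrix
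$$\mathbf B(t)\equiv\chi(t-kT/4)\,\mathbf J^k\mathbf K\mathbf J^{-k},\qquad kT/4\le t\le(k+1)T/4.$$
Both row sums of $\lceil\mathbf K\rceil$ equal $\ln R$. Hence $\Phi_{\lceil\mathbf B\rceil}(T)\mathbf1=R^4\mathbf1$, and $\rho(\mathbf B)=R^4$. Also, $\Phi_{\mathbf B}(T)=(\mathbf J^{-1}e^{\mathbf K})^4$ has eigenvalues $1$ and $\delta$.

The solution of $\dot{\mathbf u}=\mathbf B\mathbf u$ with $\mathbf u(0)=(R,1)$ satisfies $\mathbf u(t+T/4)=\mathbf J\mathbf u(t)$, so it has mean zero. On $[0,T/4]$, $u_2>0$ and $u_1/u_2$ decreases from $R$ to $-1/R$. The argument of $\mathbf u$ is therefore nondecreasing and gains $2\pi$ per period.

There is a matrix $\mathbf G_0$ with
$$\det\mathbf G_0>0,\qquad\mathbf G_0\mathbf v(0)=\mathbf u(0),\qquad\mathbf G_0\Phi_{\mathbf A}(T)=\Phi_{\mathbf B}(T)\mathbf G_0.$$
For $\delta\ne1$, match eigenvectors, choosing the sign of the second to make the determinant positive. For $s=1$, the vector $\tilde{\boldsymbol\nu}\equiv(1,-R)$ satisfies $\Phi_{\mathbf B}(T)\tilde{\boldsymbol\nu}=\tilde{\boldsymbol\nu}-\tilde\sigma\mathbf u(0)$ with $\tilde\sigma=4(R+1/R)>0$. For a soft orbit we may thus take $\mathbf G_0\boldsymbol\nu=(\sigma/\tilde\sigma)\tilde{\boldsymbol\nu}$.

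Now $\mathbf G\equiv\Phi_{\mathbf B}\mathbf G_0\Phi_{\mathbf A}^{-1}$ is periodic and $\mathbf G\mathbf v=\mathbf u$. Lemma 4.10 and (3.2) give a change of variables with $\tilde{\mathbf A}=\mathbf B$.

*Construction for hard and isochronous orbits.* Let $\mathbf B$ be smooth and $T/3$-periodic. On the two halves of $[0,T/3]$, let it equal a nonnegative bump function of integral $1$ times, respectively,
$$\begin{pmatrix}0&-\sqrt3\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\\sqrt3&0\end{pmatrix}.$$
Then
$$\mathbf C\equiv\Phi_{\mathbf B}(T/3)=\begin{pmatrix}1&-\sqrt3\\\sqrt3&-2\end{pmatrix},\qquad\Phi_{\lceil\mathbf B\rceil}(T/3)=\begin{pmatrix}1&\sqrt3\\\sqrt3&4\end{pmatrix}.$$
Thus $\rho(\mathbf B)=\big(\frac{5+\sqrt{21}}2\big)^3=55+12\sqrt{21}$. Since $\mathbf I+\mathbf C+\mathbf C^2=\mathbf0$, we have $\Phi_{\mathbf B}(T)=\mathbf I$, and every solution has mean zero. The solution with $\mathbf u(0)=(1,0)$ runs once counterclockwise around the boundary of $[-2,1]\times[-\sqrt3,\sqrt3]$.

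Put $\mathbf N\equiv\Phi_{\mathbf A}(T)-\mathbf I$, so that $\mathbf N^2=\mathbf0$. For $\ell>0$, define $\mathbf G_0$ by $\mathbf G_0\mathbf v(0)=(1,0)$ and $\mathbf G_0\boldsymbol\nu=(0,-\ell)$. Then
$$\mathbf G(t)\equiv\Phi_{\mathbf B}(t)\mathbf G_0(\mathbf I+t\mathbf N/T)\Phi_{\mathbf A}(t)^{-1}$$
is periodic, has positive determinant, and satisfies $\mathbf G\mathbf v=\mathbf u$. Lemma 4.10 and (3.2) give a change of variables with
$$\tilde{\mathbf A}=\mathbf B+\frac{\sigma}{\ell T}\,\Phi_{\mathbf B}\begin{pmatrix}0&1\\0&0\end{pmatrix}\Phi_{\mathbf B}^{-1}.$$
This equals $\mathbf B$ if $\sigma=0$. Otherwise it tends uniformly to $\mathbf B$ as $\ell\to\infty$. $\square$

## 5 Growth of state relaxations

Relaxations of $\mathbf f$ must be valid on the whole interval $X^B$. Wherever $\mathbf f$ is curved, this forces an error quadratic in the size of $X^B$, which squares the growth factor.

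### 5.1 Method for generating state relaxations

Abbreviate $f_i^{cv}(X^B\times P,\,Z\times\{\mathbf p\})$ by $f_i^{cv}[Z]$, and similarly for $f_i^{cc}$.

**Definition 5.1** (RPD [15], as stated in [14]). Given Harrison's bounds, the relaxations $X^C=[\mathbf x^{cv},\mathbf x^{cc}]$ solve
$$\dot x_i^{cv}=f_i^{cv}[\mathcal B_i^L(X^C)],\qquad\dot x_i^{cc}=f_i^{cc}[\mathcal B_i^U(X^C)],$$
with initial value $[\mathbf x_0^{cv},\mathbf x_0^{cc}](P,\{\mathbf p\})$. When $x_i^{cv}\le x_i^L$, the first right-hand side is replaced by its maximum with $\dot x_i^L$. When $x_i^{cc}\ge x_i^U$, the second is replaced by its minimum with $\dot x_i^U$.

Put $\boldsymbol\omega\equiv\mathbf x^{cc}-\mathbf x^{cv}$. We use two known facts: $\mathbf x(t,\mathbf p)\in X^C\subset X^B$ [14, §5.1], and $\boldsymbol\omega=O(\varepsilon^2)$ uniformly for $\mathbf p\in P=P_\varepsilon$ [14, Corollary 5.21].

### 5.2 Growth results

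**Theorem 5.2.** *Let Assumption 3.1 hold.*
1. *If $\partial^2f_i/\partial x_j\partial x_k$ is not identically zero along $(\boldsymbol\gamma,\mathbf p^*)$, then $g_C\ge\min\{\rho_j,\rho_k\}^2$ for all inclusion and relaxation functions.*
2. *With the reference functions, $\limsup_{t\to\infty}\tau_C(t)^{T/t}\le\rho^2$.*

*Proof.* For Claim 1, take $\mathbf p=\mathbf p^*$ and fix $t$ so large that $\mathbf r>\mathbf0$ on $[t-T,t]$. By Lemma 4.2 and $\boldsymbol\omega=O(\varepsilon^2)$, $X^C$ is interior to $X^B$ on this interval for small $\varepsilon$. No switching then occurs.

The faces $\mathcal B_i^U(X^C)$ and $\mathcal B_i^L(X^C)$ contain points at distances $x_i^{cc}-x_i^*$ and $x_i^*-x_i^{cv}$ from $\mathbf x^*$. Inclusion monotonicity and Lipschitz continuity give
$$\dot\omega_i\ge f_i^{cc}[\{\mathbf x^*\}]-f_i^{cv}[\{\mathbf x^*\}]-\Lambda\omega_i.\tag{5.1}$$
The constant $\Lambda$ is independent of $t$, because $\mathbf x^*$ stays in a compact subset of $D$.

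Suppose that $\mathbf x^*\pm\mathbf h\in X^B$. By convexity and concavity, the interval from $f_i^{cv}[\{\mathbf x^*\}]$ to $f_i^{cc}[\{\mathbf x^*\}]$ contains both $f_i(\mathbf x^*,\mathbf p^*)$ and the mean of the two values $f_i(\mathbf x^*\pm\mathbf h,\mathbf p^*)$.

Let $\mathbf H$ be the Hessian of $f_i$ at $(\mathbf x^*,\mathbf p^*)$ in the variables with indices in $\{j,k\}$, and let $r_0\equiv\min\{r_j,r_k\}$. Choose $\mathbf h$ in these variables, of Euclidean length $\varepsilon r_0/2$, along an eigenvector whose eigenvalue has largest modulus. Lemma 4.2 permits this choice for small $\varepsilon$. Taylor's theorem gives
$$f_i^{cc}[\{\mathbf x^*\}]-f_i^{cv}[\{\mathbf x^*\}]\ge\tfrac18\varepsilon^2r_0^2\|\mathbf H\|_2-O(\varepsilon^3).$$
Integrating (5.1) and using $\omega_i(t-T)\ge0$,
$$\tau_C(t)\ge\frac{e^{-\Lambda T}}{32}\Big(\min_{[t-T,t]}r_0\Big)^2\int_{t-T}^t\|\mathbf H\|_2\,ds.$$
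The integral has a positive limit as $t\to\infty$. Proposition 4.3 now gives Claim 1.

For Claim 2, note that switching can only decrease $\dot{\boldsymbol\omega}$. For $\mathbf p\in P_\varepsilon$, $\mathbf z\in\mathcal B_i^U(X^C)$, and $\mathbf z'\in\mathcal B_i^L(X^C)$, the mean value theorem gives
$$f_i(\mathbf z,\mathbf p)-f_i(\mathbf z',\mathbf p)\le(\lceil\mathbf A^*\rceil\boldsymbol\omega)_i+O(\varepsilon^3).$$
Bounding $\pi$ in Definition 2.3 by Lemma 4.2 yields
$$\dot{\boldsymbol\omega}\le\lceil\mathbf A^*\rceil\boldsymbol\omega+C\varepsilon^2(1+\|\mathbf r\|^2)\mathbf1+O(\varepsilon^3),\qquad\boldsymbol\omega(0)\le C\varepsilon^2\mathbf1,$$
with $C$ independent of $t$. Hence $\tau_C\le\|\mathbf q\|_\infty$, where
$$\dot{\mathbf q}=\lceil\mathbf A^*\rceil\mathbf q+C(1+\|\mathbf r\|^2)\mathbf1,\qquad\mathbf q(0)=C\mathbf1.$$
Comparison with $\mathbf M^+$, as in Proposition 4.3, gives $\limsup\|\mathbf q(t)\|^{T/t}\le\max\{\rho,\rho^2\}=\rho^2$. $\square$

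**Corollary 5.3.** *Let Assumption 3.1 hold in the variables used.*
1. *If $\boldsymbol\gamma$ is hyperbolic attracting, then $g_C\ge\underline\rho_n(\delta)^2>1$ for all inclusion and relaxation functions.*
2. *If $n=2$, $D$ is simply connected, and $\Phi_{\mathbf A}(T)\ne\mathbf I$, then the infimum of $g_C$ over changes of variables, inclusion functions, and relaxation functions is $\rho_*^2$.*

*Proof.* Let $Z\equiv\{j:v_j\not\equiv0\}$. Suppose that all second derivatives of $\mathbf f$ in the variables indexed by $Z$ vanish along the orbit. Then $\ddot{\mathbf v}=\mathbf A\dot{\mathbf v}$. In both cases of the corollary, the $T$-periodic solutions of the variational equation form a line, so $\dot{\mathbf v}=c\mathbf v$. This is impossible for a nonzero periodic function of mean zero. Thus Theorem 5.2(1) applies with some $j,k\in Z$.

For $j\in Z$, Theorem 4.4 applies to $\mathbf A_{U_j}$ and $\mathbf v_{U_j}$. In Claim 1, the multipliers outside this subsystem have modulus at most $1$, so $\delta(\mathbf A_{U_j})\ge\delta$. Since $|U_j|\le n$, we get $\rho_j\ge\underline\rho_n(\delta)$, which proves Claim 1.

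In the plane, $\rho_1=\rho_2=\rho$ by irreducibility. Claim 2 follows from Theorems 4.7 and 5.2. $\square$

**Remark 5.4.** The naïve bounds of [14] contain Harrison's bounds. With the same state bounds, the RAD enclosure contains the RPD enclosure [14, Corollary 4.15, Theorem 5.20]. Our lower bounds therefore hold for these methods as well.

## 6 Example and discussion

### 6.1 The Duffing and harmonic oscillators

**Example 6.1.** Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1-\beta x_1^3,$$
with the initial state as parameter. When $1+\beta a^2>0$, the orbit of amplitude $a>0$ has period
$$T(a)=4\int_0^{\pi/2}\left(1+\tfrac12\beta a^2(1+\sin^2\theta)\right)^{-1/2}d\theta.$$
Thus $T'(a)$ has the sign of $-\beta$, and Theorem 4.7 gives
$$\rho_*=\begin{cases}17+12\sqrt2\approx33.97&\text{if }\beta<0,\\55+12\sqrt{21}\approx109.99&\text{if }\beta\ge0.\end{cases}$$
The value depends on neither the amplitude nor the size of $\beta$.

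The case $\beta=0$ is Moore's example. After any linear change of variables, $\mathbf A$ has trace $0$ and determinant $1$. The largest eigenvalue of $\lceil\mathbf A\rceil$ is then $(1+2a_{11}^2)^{1/2}\ge1$, so $\rho\ge e^{2\pi}\approx535.49$. Nonlinear changes of variables improve on the best linear one by a factor of about $4.87$ per revolution.

### 6.2 The critical diameter and the scope of the results

In [14], the *critical diameter* is the size of parameter interval at which the first- and second-order estimates cross. Its decay with time is identified there as a weakness of RAD. For the prefactors of Definition 3.2, the crossing occurs at $\tau_B/\tau_C$. Suppose that $\mathbf A$ is irreducible and some second state derivative of $\mathbf f$ is nonzero on the orbit. With the reference functions, Proposition 4.3 and Theorem 5.2 give
$$\lim_{t\to\infty}\big(\tau_B(t)/\tau_C(t)\big)^{T/t}=1/\rho<1.$$
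On such an oscillation, this diameter shrinks exponentially for RPD too.

The results take $w(P)\to0$ before $t\to\infty$, and concern single-valued, time-independent state variables. They do not cover moving frames [10, 12], unwrapped phase angles, Taylor models, or methods that refine intervals with additional constraints [17]. The optimal changes of variables are built from the orbit and its variational equation, and we make no claim about the cost of computing them. For $n\ge3$, (4.1) is sharp over the class of all systems, but we have not determined the optimum for each individual system.

## 7 Conclusion

Under Assumption 3.1, no smooth time-independent change of variables prevents exponential growth of the prefactor of Harrison's method along a periodic orbit. The same holds for RPD along a hyperbolic attracting orbit. On a simply connected planar domain, the least growth for state bounds is determined by the nontrivial Floquet multiplier and, when that multiplier is $1$, by the type of the orbit. The least growth for RPD is its square, unless the monodromy matrix is the identity. Avoiding this growth on long oscillatory horizons requires more than tighter inclusion functions, tighter relaxation functions, or a fixed change of variables.

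## A Supporting lemmas and proofs

### A.1 Proof of Proposition 4.5

*Proof.* Put $R\equiv\sqrt{\rho_0}$ and fix $\eta\in(0,1)$. Choose smooth $\chi_1,\chi_2\ge0$, supported in $(0,T/4)$ and $(T/4,T/2)$, with
$$\int\chi_1=\ln\frac{R+1}{1-\eta},\qquad\int\chi_2=\ln\frac{R(1+\eta)}{R-1}.$$
On $[0,T/2]$, let
$$\mathbf B\equiv\frac{\ln\rho_0}T\mathbf I-\chi_1\begin{pmatrix}1&1\\0&0\end{pmatrix}-\chi_2\begin{pmatrix}1&-1\\0&0\end{pmatrix}.$$
Repeat this on $[T/2,T]$ with the two indices exchanged, and extend periodically. Both row sums of $\lceil\mathbf B\rceil$ equal $(\ln\rho_0)/T$, so
$$\rho(\mathbf B)=\rho_0,\qquad\delta(\mathbf B)=\rho_0h\left(\frac{1-\eta}{1+\eta}\right)^2.$$

For the solution with $\mathbf u(0)=(R,1)$, the ratio $u_1/u_2$ falls to $-\eta$ and then rises to $1/R$, giving $\mathbf u(T/2)=(1,R)$. Thus $\mathbf u$ is periodic and each component takes both signs. After a smooth periodic positive diagonal scaling, $\mathbf u$ has mean zero.

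Append to $\mathbf B$ a decoupled block $(\ln\mu)\mathbf I_{n-2}/T$, and append zeros to $\mathbf u$. For Claim 1, take $\mu=\rho_0$. For Claim 2, take $\mu$ slightly below $1$. The wrapping factor is unchanged, and the new multipliers equal $\mu$.

The curve $\int_0^t\mathbf u$ is a closed immersion. Since $n\ge3$, it has an arbitrarily small $C^2$ perturbation $\boldsymbol\gamma$ that is a smooth embedding. Put $\mathbf v\equiv\dot{\boldsymbol\gamma}$ and
$$\mathbf A\equiv\mathbf B+(\dot{\mathbf v}-\mathbf B\mathbf v)\mathbf v^{\mathsf T}/\|\mathbf v\|_2^2.$$
Then $\dot{\mathbf v}=\mathbf A\mathbf v$, and $\mathbf A$ is arbitrarily close to $\mathbf B$. In a tubular neighborhood of the curve, define
$$\mathbf f(\boldsymbol\gamma(t)+\boldsymbol\xi)\equiv\mathbf v(t)+\mathbf A(t)\boldsymbol\xi,\qquad\boldsymbol\xi\perp\mathbf v(t),$$
and extend $\mathbf f$ to $\mathbb R^n$ with a cutoff function. This field has the periodic orbit $\boldsymbol\gamma$, with Jacobian $\mathbf A$ along it. Continuity of $\rho$ and of the multipliers gives both claims as $\eta\to0$. $\square$

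### A.2 Proof of Lemma 4.10

*Proof.* The curve $\boldsymbol\Gamma(t)\equiv\int_0^t\mathbf u$ is closed and regular. A self-intersection would split it into two closed arcs, and on one of them the argument of $\mathbf u$ would gain at most $\pi$. On that arc, the component of $\mathbf u$ along the direction bisecting its range is nonnegative and somewhere positive. The arc therefore cannot close. Hence $\boldsymbol\Gamma$ is a counterclockwise embedding.

By the smooth Schoenflies theorem, every smooth counterclockwise embedding of the unit circle extends to an orientation-preserving diffeomorphism of $\mathbb R^2$. Applying this to $\boldsymbol\gamma$ and $\boldsymbol\Gamma$, we may assume that both are the same uniform parametrization of the unit circle.

Let $\theta$ be the polar angle and let $z$ be the radius minus $1$. In the coordinates $(\theta,z)$, the prescribed derivative is
$$\begin{pmatrix}1&b(\theta)\\0&c(\theta)\end{pmatrix},\qquad c>0.$$
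Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ near $0$. The vector field
$$\chi(z)\,z\left(\frac{b\ln c}{c-1}\,\partial_\theta+\ln c\;\partial_z\right)$$
is smooth and compactly supported, where $(\ln c)/(c-1)$ is taken to be $1$ at $c=1$. Its time-one map is a diffeomorphism of $\mathbb R^2$ that fixes the unit circle pointwise and has the prescribed derivative there. $\square$
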